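# Approximate Projection to Functions Orthogonal to a Polyhedral Set of Shifts in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barekat, Lai, Yin, Osher, Caflisch and Ozoliņš showed that the nearest unit function orthogonal to all of its lattice shifts can be computed from $M$ coefficients in $O(M\log M)$ operations. Their formula needs the shifts to form a group. This paper removes that hypothesis. In fixed dimension, let the prescribed shifts be any subset of the periodic lattice described by a bounded number of sublattice conditions and linear inequalities with polynomially bounded integer coefficients. A deterministic algorithm returns a unit function that is exactly orthogonal to these shifts, and whose overlap with the input is at least $1-\varepsilon$ times that of the true projection. It uses $O(M\log M)+\varepsilon^{-2}L\,\mathrm{polylog}(L/\varepsilon)$ exact arithmetic operations, where $L\le M$ is the number of lattice sites. Some tolerance is necessary: already on six sites, the projection cannot always be obtained by arithmetic and square roots.

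## 1 Introduction

Consider the periodic domain $\Omega=[0,L_1]\times\cdots\times[0,L_d]$ with integers $L_\nu\ge2$. Its integer shifts form the group $G=\mathbb Z_{L_1}\times\cdots\times\mathbb Z_{L_d}$, of order $L$. Given $S\subset G\setminus\{0\}$, call $f\in L^2(\Omega)$ *$S$-orthogonal* if

$$\|f\|_2=1,\qquad \int_\Omega \overline{f(\mathbf x)}\,f(\mathbf x-s)\,d\mathbf x=0\quad(s\in S).$$

The conditions for $s$ and $-s$ are equivalent, so one may take $S=-S$. As in [1], functions are expanded in Shift Orthogonal Basis Functions (SOBFs), that is, in an orthonormal basis $\xi^i(\mathbf x-j)$ with $i\ge1$ and $j\in G$. Keeping $i\le N$ leaves $M=NL$ coefficients. Write $\mathcal{SSO}_S\subset\mathbb C^M$ for the coefficient vectors of $S$-orthogonal functions.

For $S=G\setminus\{0\}$, Barekat et al. [1] project to this nonconvex set in $O(M\log L)$ operations, by normalizing each Fourier fiber separately. For other $S$, such as the shifts within a finite range, the fibers are coupled. Imposing all the shifts instead can be very wasteful. For example, take $G=\mathbb Z_L$ with $L$ even, $N=1$ and $S=\{\pm1\}$. The normalized indicator of the even sites is already $S$-orthogonal, but the algorithm of [1] moves it by almost $\sqrt2$.

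The contribution of this paper is a nearly linear time algorithm for such coupled problems. Put $[k,s]=\sum_\nu k_\nu s_\nu/L_\nu\in\mathbb R/\mathbb Z$. A *slab* is a set $\{s\in G:[a,s]\in J\}$, where $a\in G$ and $J$ is an arc of $\mathbb R/\mathbb Z$, possibly a point or the whole circle. For $t,m\ge1$, say that $S$ has *type $(t,m)$* if $1_S$ is a sum of at most $t$ terms $\pm1_C$, each $C$ being an intersection of at most $m$ slabs. Arithmetic, comparisons and square roots have unit cost, and the roots of unity used by the FFT are given.

**Theorem 1.1.** *Let $S=-S\subset G\setminus\{0\}$ be given by a representation of type $(t,m)$. Let $b\in\mathbb C^M$ and $0<\varepsilon<1$. A deterministic algorithm computes $v\in\mathcal{SSO}_S$ with*

$$\operatorname{Re}\langle b,v\rangle\ge(1-\varepsilon)\max_{u\in\mathcal{SSO}_S}\operatorname{Re}\langle b,u\rangle ,$$

*and hence with $\|b-v\|^2\le\operatorname{dist}(b,\mathcal{SSO}_S)^2+2\varepsilon\|b\|$. For an absolute constant $C_0$, the number of operations is at most*

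$$O(M\log L)+\varepsilon^{-2}\,t^3L\,\bigl(C_0\ln(2tL/\varepsilon)\bigr)^{2m+7}.$$

*If $b$ is real, so is $v$. If $S\cup\{0\}$ is a subgroup, an exact projection is obtained in $O(M\log L)$ operations.*

**Corollary 1.2.** *Fix $d$ and $r$, and represent $G$ by the integer vectors in a box with sides $L_1,\dots,L_d$. Let $S\subset G\setminus\{0\}$ be any Boolean combination of $r$ conditions. Each condition is membership in a coset of a subgroup, or a linear inequality with integer coefficients of size at most $U$, where $U\ge1$. Then a vector $v$ as in Theorem 1.1 is computed in*

$$O(M\log L)+O_{d,r}\bigl(\varepsilon^{-2}L\log^{O_{d,r}(1)}(UL/\varepsilon)\bigr)$$

*operations.*

Nothing is assumed about the conditioning of $b$. The corollary covers boxes and polytopes in any position and orientation, unions of sublattices, and complements of these.

The formula of [1] is a case of Löwdin orthogonalization [2], whose optimality for time-frequency lattices was proved by Janssen and Strohmer [3]. Recent Fourier algorithms such as [4] lower its logarithmic factor in exact arithmetic, but do not relax the group hypothesis. For finitely many lags, the reduction to a convex problem in the power spectrum is the Hellinger approximation of Ferrante, Pavon and Ramponi [5], which is solved in [5, 6] by Newton-type iterations. Zones of vanishing correlation are also studied in sequence design, by iterative nonconvex methods [7]. I know of no earlier nearly linear bound for the problem of Corollary 1.2, even for a square in dimension two. Its constraint matrix has $L|S|$ entries, which may be of order $L^2$.

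The proof adapts several known devices:

- The correction step in Theorem 2.2 uses the iteration of Rubio de Francia [8].
- Lemma 3.1 uses multipole expansions, as Dutt and Rokhlin [9] do.
- Lemma 3.2 takes multiplicative increments and delayed updates from algorithms for packing and covering [10, 11], and applies them to inequalities with unknowns on both sides.
- Lemma 4.1 combines lattice reduction [12] with a digit-by-digit comparison familiar from threshold circuits [13].

Section 2 develops the theory behind the algorithm. Section 3 presents the algorithm and proves Theorem 1.1. Section 4 treats sets described by linear conditions, and Section 5 concludes. Appendices A and B prove the two lemmas of Section 3, and Appendix C shows why a tolerance is needed.

## 2 Prescribed Shifts in SOBF Coordinates

Write $e(x)=e^{2\pi ix}$, and let $\mathbb E$ be the average over $k\in G$. A shift acts on coefficients by $T_sv(i;j)=v(i;j-s)$. The $\mathcal B$-transform of [1] is

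$$\hat v(k)=\sum_{j\in G}e([k,j])\,v(\,\cdot\,;j)\in\mathbb C^N .$$

For $C\subset G$, let $\Pi_C$ be the orthogonal projection of $\mathbb C^G$ onto the span of the functions $k\mapsto e([k,s])$ with $s\in C$. It is a convolution, and $\Pi_{C\cap C'}=\Pi_C\Pi_{C'}$. Put $\Pi=\Pi_S$. Since $0\notin S=-S$, the matrix $\Pi$ is real, $\Pi1=0$, and $\mathbb E\,\Pi p=0$ for all $p$. Define

$$w(k)=\|\hat b(k)\|,\qquad F(p)=\mathbb E\,w\sqrt p,$$

$$\mathcal P=\{p\ge0:\ \mathbb Ep=1,\ \Pi p=0\},\qquad F_*=\max_{\mathcal P}F .$$

For $p\ge0$, let $v[p]$ be the vector with transform $\sqrt{p(k)}\,\hat b(k)/w(k)$. Where $w(k)=0$, the quotient $\hat b(k)/w(k)$ is replaced by the first coordinate vector.

Inequalities between vectors or matrices are entrywise. A *positive convolution* is an operator $Kp(k)=\sum_xK(x)p(k-x)$ with $K(x)\ge0$. Its *mass* is $\sum_xK(x)$.

The algorithm rests on two theorems. The first is the reduction of [1] and [5] in the present setting.

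**Theorem 2.1.** *If $p\in\mathcal P$, then $v[p]\in\mathcal{SSO}_S$ and $\langle b,v[p]\rangle=F(p)$. Every $u\in\mathcal{SSO}_S$ has $\operatorname{Re}\langle b,u\rangle\le F_*\le\|b\|$. Consequently $\operatorname{dist}(b,\mathcal{SSO}_S)^2=\|b\|^2+1-2F_*$.*

The second turns approximate solutions into exact ones. Elements of $\mathcal P$ can have entries of order $L$, so a uniform bound on the residual $\Pi p$ could require very high relative accuracy. It is enough to compare the residual with a weighted average of $p$ itself.

**Theorem 2.2.** *Let $Q$ be a positive convolution of mass $\mu<1$, and let $c>0$. Suppose that $p\ge0$ and $\Pi p\le Qp+c$. Then*

$$p'=(I-\Pi)(I-Q)^{-1}(p+c)$$

*satisfies $p'\ge p$, $\ \Pi p'=0$, and $\mathbb Ep'=(\mathbb Ep+c)/(1-\mu)$.*

**Proof of Theorem 2.1.** Put $p_u(k)=\|\hat u(k)\|^2$. By Parseval's identity,

$$\langle u,T_su\rangle=\mathbb E\,p_u(k)\,e([k,s]).$$

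Hence $u\in\mathcal{SSO}_S$ if and only if $p_u\in\mathcal P$. The Cauchy–Schwarz inequality in each fiber gives $\operatorname{Re}\langle b,u\rangle\le F(p_u)$, while $p_{v[p]}=p$ and $\langle b,v[p]\rangle=F(p)$. Finally, $F(p)^2\le\mathbb Ew^2\cdot\mathbb Ep=\|b\|^2$ on $\mathcal P$. ∎

**Proof of Theorem 2.2.** The operator $(I-Q)^{-1}=\sum_{j\ge0}Q^j$ is a positive convolution, so it preserves inequalities and commutes with $\Pi$. For $\tilde p=(I-Q)^{-1}(p+c)$ this gives

$$\Pi\tilde p=(I-Q)^{-1}\Pi p\le(I-Q)^{-1}(Qp+c)=\tilde p-p .$$

Thus $p'=\tilde p-\Pi\tilde p\ge p$. The other assertions follow from $\Pi^2=\Pi$ and $\mathbb Ep'=\mathbb E\tilde p$. ∎

**Remark 2.3.** If $H=S\cup\{0\}$ is a subgroup, $\mathcal P$ consists of the $p\ge0$ with average $1$ on each coset of the annihilator $H^\perp$. By Cauchy–Schwarz, an optimal $p$ is $w^2$ divided by its average over the coset, with $p=1$ on cosets where $w$ vanishes. This proves the last assertion of Theorem 1.1. The case $H=G$ is the algorithm of [1].

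**Remark 2.4.** If $b$ is real, then $w$ is even. Replacing $p\in\mathcal P$ by its even part keeps it in $\mathcal P$ and, by concavity, does not decrease $F$. The vector $v[p]$ is then real.

## 3 Fast Algorithm for Projection to the Set of $S$-Orthogonal Functions

If $b=0$, return $v[1]$. Otherwise scale so that $\|b\|=1$. Then $w\le\sqrt L$ and $\mathbb Ew^2=1$, so

$$L^{-1/2}\le F(1)\le F_*\le1. \tag{1}$$

Set

$$h=2m,\qquad \Lambda=t(8+6\ln L)^m,\qquad \eta=\frac{\varepsilon}{28h\Lambda},\qquad \delta=\frac{\eta}{24h\Lambda L^2}. \tag{2}$$

Two lemmas are needed. The first approximates $\Pi$ by a difference of sparse nonnegative products, both dominated by a convolution of moderate mass.

**Lemma 3.1.** *There are nonnegative matrices $W_1,\dots,W_{h-1},W_h^+,W_h^-$ and a positive convolution $K$ of mass at most $\Lambda$ such that, with $W^\pm=W_h^\pm W_{h-1}\cdots W_1$:*

*(a) every entry of $\Pi-(W^+-W^-)$ has absolute value at most $\eta/L$;*

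*(b) $W^++W^-\le K$;*

*(c) $W_i1=1$ for $i<h$, and therefore $W_h^\pm1\le\Lambda$.*

*The number of nonzero entries of the factors and the cost of the construction are $O(tmLR\log L)$, where $R=\lceil\log_2(m\Lambda L/\eta)\rceil$.*

The second solves homogeneous inequalities to relative accuracy. It holds for arbitrary $\eta,\delta\in(0,1)$.

**Lemma 3.2.** *Consider inequalities $A_i(x)\le B_i(x)$. Each $A_i$ is a linear form with nonnegative coefficients, and each $B_i$ is a nonnegative combination of terms $\sqrt{x_jx_{j'}}$, with $j=j'$ allowed. Let $E$ bound both the number of variables and the total number of terms. Let $Y\ge1$ bound the sum of the coefficients of all the $A_i$.*

*In $O\bigl(E\eta^{-2}\log^4(2YE/(\eta\delta))\bigr)$ operations, a deterministic algorithm either fails or returns $x>0$ with*

$$\max_jx_j=1,\qquad A_i(x)\le(1+\eta)B_i(x)+\delta\quad\text{for all }i .$$

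*It fails only if the inequalities have no nonzero solution $x\ge0$.*

For a target $\theta\in[L^{-1/2},1]$, we apply Lemma 3.2 to the following system. Its unknowns are a scalar $\tau$ and vectors $p=x^{(0)},x^{(1)},\dots,x^{(h-1)}$.

$$
\begin{aligned}
&x^{(i)}\le W_ix^{(i-1)},\qquad W_ix^{(i-1)}\le x^{(i)}\qquad(1\le i<h),\\
&W_h^+x^{(h-1)}\le W_h^-x^{(h-1)}+\eta\tau,\\
&\mathbb Ep\le\tau,\qquad \theta\tau\le\mathbb E\,w\sqrt{p\tau}.
\end{aligned}\tag{3}
$$

> **Algorithm 1: Projection to $\mathcal{SSO}_S$**
>
> 1. Compute $\hat b$ and $w$ by the FFT. Construct the matrices of Lemma 3.1.
> 2. Put $\theta_j=L^{-1/2}(1+\varepsilon/2)^j$ for $j\ge0$, and count the first value above $1$ as a failure. By bisection, find $j$ such that the algorithm of Lemma 3.2 succeeds on (3) for $\theta_j$ and fails for $\theta_{j+1}$.
> 3. From the solution for $\theta_j$, form $\bar p=p/\tau$.
> 4. Compute $p'=(I-\Pi)(I-4h\eta K)^{-1}(\bar p+6\eta)$ by the FFT. If $b$ is real, replace $p'$ by its even part.
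> 5. Return $v[p'/\mathbb Ep']$.

**Proof of correctness.** *Feasible targets succeed.* Suppose $\theta\le F_*$. Take $\tau=1$, an optimal $p\in\mathcal P$, and $x^{(i)}=W_ix^{(i-1)}$. Part (a) of Lemma 3.1 gives $(W^+-W^-)p\le\Pi p+\eta\,\mathbb Ep=\eta$, so (3) holds.

By (1), $\theta_0$ therefore succeeds. Bisection keeps a success at its lower end and a failure at its upper end, so it needs no monotonicity. Since $\theta_{j+1}>F_*$, the selected $\theta=\theta_j$ satisfies

$$\theta\ge F_*/(1+\varepsilon/2). \tag{4}$$

*The computed $\tau$ is not small.* Put $\omega=1+\eta$. By (2), $\omega^{2h}\le1+4h\eta\le2$. For the computed solution let $y^{(i)}=W_i\cdots W_1p$, with $y^{(0)}=p$. Induction on $i<h$, using (c), gives

$$x^{(i)}\le\omega^i(y^{(i)}+i\delta),\qquad y^{(i)}\le\omega^i(x^{(i)}+i\delta). \tag{5}$$

Also $y^{(i)}\le\max p\le L(2\tau+\delta)$. Some unknown equals $1$, so $1\le4L\tau+2(L+h)\delta$. It follows that

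$$\tau\ge\frac1{8L},\qquad \delta\le\frac{\eta\tau}{3h\Lambda L}. \tag{6}$$

In particular $\delta/\tau\le\eta\theta$. The last line of (3) now yields

$$\mathbb E\bar p\le1+2\eta,\qquad F(\bar p)\ge\frac{1-\eta}{1+\eta}\,\theta\ge(1-2\eta)\theta . \tag{7}$$

*The residual is controlled.* Apply the second inequality of (5), then the middle line of (3), and then the first inequality of (5). With (c) and (6), this gives

$$W^+p\le\omega^{2h}\bigl(W^-p+\eta\tau+3h\Lambda\delta\bigr)\le(1+4h\eta)W^-p+4\eta\tau .$$

Divide by $\tau$ and use (a), (b) and $\mathbb E\bar p\le2$ to obtain

$$\Pi\bar p\le4h\eta K\bar p+6\eta .$$

*The correction is cheap.* Theorem 2.2 applies with $Q=4h\eta K$, whose mass is at most $\varepsilon/7$. Hence $p'/\mathbb Ep'\in\mathcal P$. By (7),

$$F\Bigl(\frac{p'}{\mathbb Ep'}\Bigr)\ge(1-2\eta)\,\theta\sqrt{\frac{1-\varepsilon/7}{1+8\eta}}\ge\Bigl(1-\frac\varepsilon7-10\eta\Bigr)\theta\ge\Bigl(1-\frac\varepsilon2\Bigr)\theta .$$

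By (4), this is at least $(1-\varepsilon)F_*$. Theorem 2.1 and Remark 2.4 give the stated properties of $v$. ∎

### 3.1 Computational Complexity and Features of the Algorithm

Put $\ell=\ln(2tL/\varepsilon)$. The transforms of $b$ and $v$ cost $O(M\log L)$, and step 4 costs $O(L\log L)$.

Since $R=O(m\ell)$, system (3) has $E=O(tm^2L\ell^2)$ terms. By (c), one can take $Y=O(E+\Lambda L)$. The logarithm in Lemma 3.2 is then $O(m\ell)$, and $\eta^{-2}=O(\varepsilon^{-2}m^2t^2(14\ell)^{2m})$. Bisection makes $O(\ell)$ calls. The remaining cost is therefore

$$O\bigl(\varepsilon^{-2}t^3L\,m^8\ell^7(14\ell)^{2m}\bigr)\le\varepsilon^{-2}t^3L(C_0\ell)^{2m+7}.$$

This completes the proof of Theorem 1.1. ∎

The second term does not depend on $N$. For fixed $t$, $m$ and $\varepsilon$, the total is $O(M\log M)$, as in [1], once $N$ exceeds a fixed power of $\log L$.

The upper bound in Theorem 2.1 also holds for $u$ with infinitely many depth indices $i$. The output thus competes with every $S$-orthogonal function in $L^2(\Omega)$.

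## 4 Sets of Shifts Described by Linear Conditions

A coordinate box is an intersection of $d$ slabs. So is a coset of a subgroup $H$, because $H^\perp$ is generated by $d$ elements, which the Smith normal form provides.

A general inequality needs more care, because a linear form with large coefficients wraps around $\mathbb R/\mathbb Z$ many times.

**Lemma 4.1.** *In the setting of Corollary 1.2, the solution set of one inequality has type $(O_d(\log(UL)),\,2d+2)$. For fixed $d$, a representation can be found in $\mathrm{polylog}(UL)$ operations.*

**Proof.** Put $x=(s_\nu/L_\nu)_\nu$, so that $x$ lies in a half-open unit cube. The inequality can be written $u\cdot x\le\beta$, with $u\in\mathbb Z^d$ and $\|u\|_\infty\le UL$. Divide the cube into half-open cubes of side $c$, where $1/c$ is an integer depending only on $d$, chosen below. Put $D=dc$.

*Division into narrow pieces.* Fix a small cube with corner $x^0$. Let $u^{(j)}$ be $u/2^j$ rounded toward zero, and define

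$$f_j(x)=u^{(j)}\cdot(x-x^0)+2^{-j}(u\cdot x^0-\beta).$$

Then $f_0=u\cdot x-\beta$, and $f_J$ is constant for some $J=O(\log(UL))$.

On the small cube, $|f_j-2f_{j+1}|\le D$. So $f_{j+1}>D$ implies $f_j>D$, and $f_{j+1}<-D$ implies $f_j<-D$. Considering the largest $j$ with $f_j<-D$, if there is one, shows that $\{f_0\le0\}$ is the disjoint union of

$$\{f_J<-D\},\qquad\{|f_{j+1}|\le D,\ -3D\le f_j<-D\}\quad(0\le j<J),\qquad\{-D\le f_0\le0\}.$$

The first set is empty or the whole small cube. Each nonempty piece $P$ is thus defined by at most $d+2$ conditions $u_i\cdot x\in I_i$. The $u_i$ are integer vectors and include the coordinate vectors. The intervals $I_i$ have length at most $2D$.

*Each piece is an intersection of slabs.* Use the Euclidean norm $\|x\|_P^2=\sum_i(u_i\cdot x)^2$, with dual norm $\|\cdot\|_*$. In this norm, $P$ has diameter at most $\rho=2D\sqrt{d+2}$.

Every Euclidean lattice of rank $d$ has a basis whose product of lengths is at most $2^{d(d-1)/4}$ times its covolume. For rational data, such a basis is found in polynomial time [12]. Let $a_1,\dots,a_d$ be such a basis of $(\mathbb Z^d,\|\cdot\|_*)$, with dual basis $a_\nu^\vee$. Hadamard's inequality gives $\|a_\nu\|_*\|a_\nu^\vee\|_P\le2^{d^2/4}$.

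Choose $c$ so that $d\,2^{d^2/4}\rho<1/2$, and fix $x^1\in P$. Every $x\in P+\mathbb Z^d$ satisfies the slab conditions

$$a_\nu\cdot(x-x^1)\in\bigl[-\rho\|a_\nu\|_*,\ \rho\|a_\nu\|_*\bigr]+\mathbb Z,\qquad u_i\cdot x\in I_i+\mathbb Z .$$

Conversely, suppose these conditions hold. Since the $a_\nu$ form a basis of $\mathbb Z^d$, an integer translate of $x$ has $|a_\nu\cdot(x-x^1)|\le\rho\|a_\nu\|_*$ for all $\nu$. Expanding in the dual basis gives $\|x-x^1\|_P<1/2$, and so $|u_i\cdot(x-x^1)|<1/2$. As $I_i$ contains $u_i\cdot x^1$ and has length below $1/2$, it follows that $u_i\cdot x\in I_i$. Hence the translate lies in $P$. ∎

**Proof of Corollary 1.2.** Suppose $r$ sets have type $(t,m)$. Expand a Boolean combination of them as a sum of products of their indicators and complementary indicators. This gives type $((2t+1)^r,rm)$.

The negative of a slab is a slab, and $\{0\}$ is a box. By Lemma 4.1, the set $(S\cup-S)\setminus\{0\}$ therefore has a type with $m=O_{d,r}(1)$ and $t$ polylogarithmic in $UL$. Apply Theorem 1.1. ∎

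As an application, let $A\subset G$ be a rectangular patch of sites. The translates $f(\cdot-a)$, $a\in A$, are orthonormal exactly when $f$ is $S$-orthogonal for $S=(A-A)\setminus\{0\}$. This set has type $(2,d)$. For fixed $d$, a nearly closest such $f$ is found in $O(M\log L+\varepsilon^{-2}L\log^{2d+7}(L/\varepsilon))$ operations, whatever the size of the patch.

## 5 Conclusion

Fast projection does not require the prescribed shifts to form a lattice. In fixed dimension, for sets described by boundedly many linear and sublattice conditions, the constraints can be imposed exactly with a nearly optimal change of the input. At fixed accuracy this takes nearly linear time.

Three limitations remain. The cost grows like $\varepsilon^{-2}$, and the solver of Lemma 3.2 is sequential. Also, although every nonempty $S$ has type $(|S|,d)$, the resulting bound is not nearly linear for arbitrary sets.

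## Appendix A. Sparse Factorization of $\Pi$

This appendix proves Lemma 3.1.

*One slab.* Let $C=\{s:[a,s]\in J\}$, where $a$ has order $n$. The arc contains the points $j/n$ with $j_0\le j<j_1$, for some integers with $0\le j_1-j_0\le n$.

The operator $\Pi_C$ acts separately on each coset $\{k_0+ya:0\le y<n\}$. Testing on characters shows that its $(y,y')$ entry is $n^{-1}\sum_{j=j_0}^{j_1-1}(z/z')^j$, where $z=e(y/n)$ and $z'=e(y'/n)$. The diagonal entries lie in $[0,1]$, and the others equal

$$\frac{z^{j_1}z'^{\,1-j_1}-z^{j_0}z'^{\,1-j_0}}{n(z-z')}. \tag{8}$$

Consider the dyadic intervals of length $2^q$, intersected with $[0,n)$. Call such an interval $I$ *far from $y$* if $y\notin I$ and its cyclic distance from $y$ is at least $4(2^q-1)$. The maximal far intervals partition the indices $y'\ne y$. There are $O(1)$ of each length, because their parents are not far.

Let $c_I=e(\min I/n)$. If $I$ is far from $y$ and $y'\in I$, then $|z'-c_I|\le2\pi(2^q-1)/n$ and $|z-c_I|\ge16(2^q-1)/n$. Hence $|z'-c_I|\le\frac12|z-c_I|$. Expand

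$$\frac1{z-z'}=\sum_{r=0}^{R-1}\frac{(z'-c_I)^r}{(z-c_I)^{r+1}}+\frac1{z-z'}\Bigl(\frac{z'-c_I}{z-c_I}\Bigr)^R .$$

The remainder has modulus at most $2^{-R}/|z-z'|$. The moduli of the retained terms sum to at most $2/|z-c_I|\le3/|z-z'|$.

Substitute the retained terms in (8). The resulting matrix factors as $XV$. The factor $V$ copies its input $p$ and computes the moments

$$\sum_{y'\in I}z'^{\,1-j}(z'-c_I)^r\,p(y')\qquad(I\text{ dyadic},\ r<R,\ j\in\{j_0,j_1\}).$$

Row $y$ of $X$ combines the diagonal term with the moments of the maximal far intervals. Over all cosets, the two factors have $O(LR\log L)$ nonzero entries.

Let $\kappa$ be the positive convolution supported on the multiples of $a$, with $\kappa(0)=1$ and $\kappa(xa)=6/(n|1-e(x/n)|)$ for $0<x<n$. We have shown that

$$|\Pi_C|\le\kappa,\qquad|X|\,|V|\le\kappa,\qquad|\Pi_C-XV|\le2^{-R}\kappa. \tag{9}$$

Since $n|1-e(x/n)|\ge4\min(x,n-x)$, the mass of $\kappa$ is at most $4+3\ln L$.

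*Products and sums.* Pad each intersection in the representation of $S$ to exactly $m$ slabs, using the slab $G$. For the $c$-th intersection, let $Z_c=\pm X_1V_1\cdots X_mV_m$, with its sign, and let $K_c=\kappa_1\cdots\kappa_m$. Telescoping with (9) gives

$$\Bigl|\Pi-\sum_cZ_c\Bigr|\le m2^{-R}\sum_cK_c .$$

Every entry on the right is at most $m2^{-R}\Lambda\le\eta/L$. Since $\Pi$ is real, the bound also holds for $\operatorname{Re}\sum_cZ_c$.

*Nonnegative entries.* Write each entry $\zeta$ of each of the $2m$ factors as $\sum_{\sigma\in\mathbb Z_4}i^\sigma\zeta_\sigma$, where $\zeta_\sigma=\max(0,\operatorname{Re}(i^{-\sigma}\zeta))$. Then $\sum_\sigma\zeta_\sigma\le\sqrt2|\zeta|$.

Replace every coordinate by four copies, and replace $\zeta$ by the block $(\zeta_{\sigma-\sigma'})_{\sigma,\sigma'}$. Feed the input to copy $0$ of each product, and add the outputs over $c$. Let $W^+$ and $W^-$ be the resulting maps to copies $0$ and $2$. They share their first $h-1$ factors, and

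$$W^+-W^-=\operatorname{Re}\sum_cZ_c,\qquad W^++W^-\le2^m\sum_cK_c=:K .$$

The mass of $K$ is at most $\Lambda$, and its kernel is found by $O(tm)$ FFTs. This proves (a) and (b).

Finally, evaluate every intermediate coordinate at the input $1$. A coordinate with value zero vanishes for all inputs, and is deleted. Divide each remaining coordinate by its value, compensating in the next factor. This gives (c) and leaves $W^\pm$ unchanged. ∎

## Appendix B. Solving the Homogeneous Inequalities

This appendix proves Lemma 3.2. Discard the rows with $A_i\equiv0$. Put

$$\alpha=\Bigl\lceil\frac2\eta\ln\frac{3YE}\delta\Bigr\rceil,\qquad\lambda=1+\frac1{\alpha+1},\qquad\gamma=\frac1{8(\alpha+1)^2}.$$

Then $\lambda^{\alpha+1}<3$ and $(1+\gamma)^{4\alpha+3}\le\lambda$. Define

$$r_i(x)=\frac{A_i(x)}{B_i(x)+Y},\qquad\Phi(x)=\sum_iA_i(x)\,r_i(x)^\alpha .$$

The algorithm starts at $x=1$ and only increases coordinates. For each row it stores the value $\tilde r_i$ that $r_i$ had at the last *refresh* of that row. All rows are refreshed initially. A row is refreshed again as soon as $A_i$ or $B_i+Y$ has grown by a factor of at least $1+\gamma$. The algorithm also maintains

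$$g_j^+=(\alpha+1)\sum_i\tilde r_i^{\,\alpha}\,\partial_jA_i,\qquad g_j^-=\alpha\sum_i\tilde r_i^{\,\alpha+1}\,\partial_jB_i(x).$$

> **Algorithm 2**
>
> While $\|x\|_\infty<2Y/\delta$:
>
> 1. Choose $j$ with $\lambda g_j^+-g_j^-\le3Y$. If there is none, fail.
> 2. Multiply $x_j$ by $1+\gamma$, and perform the refreshes that are due.
>
> Return $x/\|x\|_\infty$.

*No failure on solvable systems.* Let $x^*\ge0$ be a nonzero solution. The arithmetic-geometric mean inequality, applied to each term of $B_i$, gives $\nabla B_i(x)\cdot x^*\ge B_i(x^*)\ge A_i(x^*)$. Therefore

$$\sum_jx_j^*(\lambda g_j^+-g_j^-)\le\sum_iA_i(x^*)\bigl(\lambda(\alpha+1)\tilde r_i^{\,\alpha}-\alpha\tilde r_i^{\,\alpha+1}\bigr).$$

The expression in parentheses is largest at $\tilde r_i=\lambda$, where it equals $\lambda^{\alpha+1}<3$. So the right side is at most $3Y\sum_jx_j^*$, and some index $j$ can be chosen.

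*Growth of the potential.* Throughout a step, $A_i$ and $B_i+Y$ lie between $1$ and $(1+\gamma)^2$ times their values at the last refresh. Hence $r_i/\tilde r_i$ lies between $(1+\gamma)^{-2}$ and $(1+\gamma)^2$. Also $\partial_jB_i$ decreases during the step by a factor of at most $1+\gamma$. With $g_j^\pm$ evaluated at the start of the step,

$$
\begin{aligned}
\partial_j\Phi&=(\alpha+1)\sum_ir_i^\alpha\,\partial_jA_i-\alpha\sum_ir_i^{\alpha+1}\,\partial_jB_i\\
&\le(1+\gamma)^{2\alpha}g_j^+-(1+\gamma)^{-2\alpha-3}g_j^-\\
&\le(1+\gamma)^{-2\alpha-3}(\lambda g_j^+-g_j^-)\le3Y .
\end{aligned}
$$

Initially every $r_i\le1$, so $\Phi(1)\le Y$. Integrating along the steps gives

$$\Phi(x)\le3Y\|x\|_1\le3YE\|x\|_\infty .$$

*The output.* Consider the final $x$, before normalization. If $r_i\le1+\eta$, then

$$A_i(x)\le(1+\eta)B_i(x)+2Y\le(1+\eta)B_i(x)+\delta\|x\|_\infty .$$

Otherwise $A_i(x)\le(1+\eta)^{-\alpha}\Phi(x)\le\delta\|x\|_\infty$, by the choice of $\alpha$. Both $A_i$ and $B_i$ are homogeneous of degree one, so the normalized vector has the required properties.

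*Cost.* All coordinates stay in $[1,4Y/\delta]$. Hence each coordinate is multiplied, and each row is refreshed, $O(\gamma^{-1}\log(4Y/\delta))$ times.

A multiplication costs $O(1)$ for each term containing $x_j$, since a term involves at most two variables. A refresh costs $O(1)$ for each term of the row, plus $O(\log\alpha)$ for the powers. The list of eligible indices is updated whenever some $g_j^\pm$ changes. The total is $O(E\gamma^{-1}\log(4Y/\delta)\log\alpha)$, which is within the stated bound. ∎

## Appendix C. A Projection Not Obtainable by Square Roots

On $\mathbb Z_6$, the formula of [1] uses only arithmetic and square roots. No such formula exists for $S=\{\pm1\}$.

Take $N=1$ and $\hat b=(2,2,\sqrt3,\sqrt3,\sqrt3,2)$. By strict concavity, the optimal $p$ is unique and even, and the projection is $v[p]$. Moreover $p>0$, because $1\in\mathcal P$ and the square root has infinite slope at $0$. Lagrange multipliers give

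$$w(k)/\sqrt{p(k)}=\lambda_0+2\lambda_1\cos(\pi k/3).$$

The constraint reads $p(0)+p(1)=p(2)+p(3)$, which rules out $\lambda_1=0$. The ratio $z=\lambda_0/\lambda_1$ therefore satisfies

$$\frac4{(z+2)^2}+\frac4{(z+1)^2}=\frac3{(z-1)^2}+\frac3{(z-2)^2},$$

and so

$$(z^2-28z+4)(z^2-1)^2+(z^2-14z+1)(z^2-4)^2=0 .$$

Modulo $7$, this sextic is $2u^3+2u^2+u+6$ with $u=z^2$. The cubic takes the values $6,4,4,4,2,3,5$ at $u=0,\dots,6$, so it is irreducible. Every irreducible factor of the sextic modulo $7$ thus has degree divisible by $3$. Its leading coefficient is $2$, so by Gauss's lemma the same holds over $\mathbb Q$.

Hence $z$ lies in no tower of quadratic extensions of $\mathbb Q$. The entries of $b$ lie in such a tower, and $z$ is obtained from $b$ and $v[p]$ by arithmetic and square roots. So the entries of $v[p]$ cannot all lie in one. ∎
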